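# The Capacity of Sign-Constrained Perceptrons under Imperfect Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron with $n$ nonnegative weights is usually credited with a capacity of $n$ random patterns, half that of an unconstrained perceptron. We show that this value relies on the $L_1$ norms of the patterns being almost equal, and we determine what replaces it when they are jittered. For independent input neurons we prove one asymptotically exact formula that covers dense and sparse codes, with vanishing or fixed jitter. The capacity falls from $2n$, through $n$, to $2\log(nI)/I$, where $I$ is an explicit large-deviation rate. At a fixed activity level and a fixed jitter, however small, it is logarithmic in $n$. No correlations among the input neurons can prevent this collapse. For arbitrary pattern sets, linear capacity under fixed jitter requires linearly many neurons that each respond, in effect, to a bounded number of patterns. Conversely, suitable codes with boundedly many active neurons have linear capacity, which approaches $2n$ when the fixed jitter is small.

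## 1 Introduction

A readout neuron whose plastic synapses are all excitatory can be modeled as a perceptron with weights $\mathbf w\in\mathbb R^n_+$ and an adjustable threshold $\theta$. It maps a pattern $\mathbf x\in\mathbb R^n_+$ of firing rates to $1$ if $\mathbf w\cdot\mathbf x\ge\theta$, and to $-1$ otherwise. It can learn every dichotomy that it can implement (Amit, Wong, & Campbell, 1989). We call a set of patterns *shatterable* if it can implement all of their dichotomies.

An unconstrained perceptron stores $2n$ randomly labeled patterns, and this requires only general position (Cover, 1965). Sign constraints reduce the number to $n$ for patterns with independent components (Amit, Campbell, & Wong, 1989). At zero margin and with unbiased labels, this value does not depend on the fraction of active inputs (Brunel, Hakim, Isope, Nadal, & Barbour, 2004). On this account, Dale's law costs a factor of two, and sparse inputs bring no advantage.

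Legenstein and Maass (2008) found that the structure of the patterns matters much more. They proved that linearly independent nonnegative patterns with equal $L_1$ norms are shatterable. In their simulations, a small random jitter of the norms destroyed this property, and sparse patterns resisted the jitter better than dense ones. This raises three questions:

- How accurate must the normalization be?
- What capacity remains when it is less accurate?
- Which neural codes protect the readout?

We answer these questions for their model of jitter. Section 2 shows that the capacity of any code is twice its shattering threshold. Section 3 proves an inequality for arbitrary pattern sets, which shows that sparse coding is necessary. Section 4 contains the main result: the exact capacity for independent neurons, and its optimality among all codes with the same single-neuron statistics once the capacity is sublinear. Section 5 constructs sparse codes that tolerate a fixed jitter.

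The closest earlier results concern nonnegative solutions of random linear equations. Clopath and Brunel (2013), Tikhonov and Monasson (2017), and Landmann and Engel (2020) located their transition with the replica method, for proportionally many equations and unknowns. After a change of variables, their transition line is the branch $\tau\ge1$ of our curve $\alpha(\tau)/2$. Clopath and Brunel also concluded that sparse inputs are best for an analog readout. In this proportional regime, our proof builds on Gaussian comparison (Gordon, 1985; Stojnic, 2013) and on Lindeberg's method (Chatterjee, 2006; Oymak & Tropp, 2018).

At fixed jitter the Gaussian approximation no longer applies, and the Cramér transform takes its place. That transform has governed thresholds for random polytopes since Dyer, Füredi, and McDiarmid (1992); see Pafis (2026) for recent work. There the vertices are independent, whereas our upper bounds allow arbitrary dependence among neurons. Nadal (1991) showed that fluctuations in the number of active neurons lower the capacity of the Willshaw model.

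## 2 Capacity Is Twice the Shattering Threshold

Fix $0<\gamma\le1$. The *gains* $g_1,g_2,\ldots$ are independent and uniform on $[1-\gamma/2,1+\gamma/2]$, with variance $\sigma^2=\gamma^2/12$. Given nonzero vectors $\mathbf u(i)=(u_{i1},\ldots,u_{in})\in\mathbb R^n_+$, the readout receives
$$\mathbf x(i)=g_i\,\mathbf u(i),\qquad i=1,\ldots,m .$$
If the $\mathbf u(i)$ are normalized, then $g_i$ is the $L_1$ norm of $\mathbf x(i)$.

**Definition 1.** *A code is a probability distribution on $\mathbb R^n_+\setminus\{\mathbf 0\}$. Draw $\mathbf u(1),\ldots,\mathbf u(m)$ from it, independently of each other and of the gains. Let $F_{shat}(m)$ be the probability that the $\mathbf x(i)$ are shatterable, and let $F_{dich}(m)$ be the expected fraction of their dichotomies that can be implemented. A sequence of codes and jitters has capacity $m_n$ if, for every $\epsilon\in(0,1)$,*
$$F_{dich}(\lfloor(1-\epsilon)m_n\rfloor)\to1\quad\text{and}\quad F_{dich}(\lceil(1+\epsilon)m_n\rceil)\to0 .$$
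*The shattering threshold is defined in the same way from $F_{shat}$.*

**Theorem 1.** *For any nonzero $\mathbf u(1),\ldots,\mathbf u(m)\in\mathbb R^n_+$, the following hold almost surely.*

*(i) A subset $T$ of the patterns is shatterable if and only if the equations $\mathbf x(i)\cdot\mathbf w=1$, $i\in T$, have a positive solution. Such a subset is linearly independent.*

*(ii) The number of implementable dichotomies equals the number of shatterable subsets, including the empty one.*

*Hence, for every code,*
$$F_{dich}(m)=2^{-m}\sum_{l=0}^m\binom ml F_{shat}(l).\tag{2.1}$$

Part (i) is a form of the criterion of Legenstein and Maass. Part (ii) is an instance of classical region counting (Zaslavsky, 1975; Lawrence, 1983). Appendix A gives a short proof of both.

Since $F_{shat}$ is nonincreasing, equation 2.1 shows that an upper or lower bound $m_n\to\infty$ on the shattering threshold is equivalent to the corresponding bound $2m_n$ on the capacity. In particular, no code has capacity above $2n$.

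## 3 A Bound That Holds for Every Set of Patterns

Discard neurons that are silent in all $m$ patterns. For each remaining neuron $j$, put
$$a_j=\frac{(\sum_i u_{ij})^2}{m\sum_i u_{ij}^2},\qquad d_j=\frac{m\,a_j}{1-a_j}\in(0,\infty].$$
Here $a_j$ is the sparseness measure of Treves and Rolls (1991). The product $ma_j$ is the effective number of patterns to which the neuron responds. For a binary neuron it is the actual number.

**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for all $m,n,\gamma$ and all nonzero $\mathbf u(1),\ldots,\mathbf u(m)\in\mathbb R_+^n$,*
$$\Pr(\text{the }\mathbf x(i)\text{ are shatterable})\le\frac{C_\delta}{m}\sum_j e^{-(1-\delta)\sigma^2d_j/2}+C_\delta e^{-m/C_\delta}.\tag{3.1}$$
*With an absolute constant $C$, the expected fraction of implementable dichotomies is at most*
$$\frac Cm\sum_j e^{-\sigma^2d_j/64}+Ce^{-m/C}.\tag{3.2}$$

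The idea is as follows. To bring all patterns to threshold, the readout must compensate for the gains. It cannot subtract, so it needs neurons that happen to prefer the patterns of low gain. Neuron $j$ has a sufficient preference with probability at most about $e^{-\sigma^2d_j/2}$. A penalized projection argument, of the kind used in model selection (Birgé & Massart, 2001), shows that the sum of these probabilities must be of order $m$ at least. The proof is in appendix B.

**Corollary 1.** *There is an absolute constant $C$ with the following property. If $m\ge C$ and on average at least half of the dichotomies can be implemented, then at least $m/C$ neurons satisfy*
$$m\,a_j\le C\sigma^{-2}\log(Cn/m).$$

Indeed, the sum in equation 3.2 is then at least $cm$ for some $c>0$. Each term is at most $1$, and the terms below $cm/(2n)$ contribute at most $cm/2$.

Thus, at fixed jitter, storing linearly many patterns requires linearly many neurons with $a_j=O(1/n)$. If all $a_j$ are bounded below, only $O(\log n)$ patterns can be stored, however they were designed.

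For Gaussian jitter and equal $d_j$, the order of magnitude can also be obtained from localized widths of convex hulls (Bellec, 2019). For dense patterns it is suggested by the mistake bound of Littlestone (1988). Theorem 2 treats each neuron separately and has the optimal exponent. If the factor $1/2$ in equation 3.1 could be increased, the argument of appendix D would contradict the next theorem.

## 4 The Exact Capacity as a Function of Activity and Jitter

Fix a random amplitude $\xi\in(0,1]$. For an activity level $a\in(0,1]$, let $u$ equal $\xi$ with probability $a$, and $0$ otherwise. If $\xi$ is constant, we assume $a\le1/2$. Write $\mu$ and $s^2$ for the mean and variance of $u$, and put $k=an$.

The *independent code* draws $n$ independent copies of $u$ and normalizes the resulting vector in $L_1$; a zero vector is redrawn. For uniform $\xi$ and $a=1$, this is the dense code simulated by Legenstein and Maass. Their sparse code differs in that it fixes the number of active neurons.

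Two quantities enter the answer. The first is the rate
$$I=\min_{\theta>0}\ \mathbb E\,\Lambda^*(\theta/g_1),\qquad \Lambda(\lambda)=\log\mathbb E e^{\lambda u},\qquad \Lambda^*(x)=\sup_\lambda\,(\lambda x-\Lambda(\lambda)).$$
It is of order $\sigma^2a$, and $I\sim\sigma^2\mu^2/(2s^2)$ as $\gamma\to0$.

For the second, let $Z$ be standard normal, $Q(t)=\Pr(Z>t)$, and $\Psi(t)=\mathbb E(Z-t)_+$. Define
$$\alpha(\tau)=2Q(t),\qquad\text{where } t \text{ solves }\ \Psi(-t)=\tau^2\,\Psi(t).\tag{4.1}$$
The solution is unique, because $\Psi(-t)/\Psi(t)$ increases from $0$ to $\infty$. The function $\alpha$ decreases from $2$ to $0$, and $\alpha(1)=1$. From $\Psi(t)\sim Q(t)/t$ as $t\to\infty$, one gets $\alpha(\tau)\sim4\log(\tau^2)/\tau^2$ as $\tau\to\infty$.

**Theorem 3.** *There is a $\gamma_0>0$ depending only on $\xi$ for which the following holds; for uniform or constant $\xi$ one may take $\gamma_0=1/2$. Let $\gamma\in(0,\gamma_0]$ and $a$ depend on $n$ in any way such that $k=an$ grows faster than every power of $\log n$.*

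*(i) The independent code has capacity*
$$n\,\alpha\big(\sqrt{2nI}\,\big),$$
*and its shattering threshold is half of this. If $nI\to\infty$, the capacity is therefore $2\log(nI)/I$.*

*(ii) Suppose that $nI\to\infty$. For every code whose coordinates are each distributed as $u$, with arbitrary dependence among them, and for every $\epsilon>0$, we have $F_{dich}(m)\to0$ when $m\ge(2+\epsilon)\log(nI)/I$.*

The theorem describes four regimes.

| Jitter | Capacity |
|---|---|
| $\gamma\ll k^{-1/2}$ | $2n$ |
| $\gamma$ of order $k^{-1/2}$ | $n\,\alpha(\tau)$, with $\tau=\sigma\mu\sqrt n/s$ |
| $\gamma\gg k^{-1/2}$ | $2\log(nI)/I=o(n)$ |
| $\gamma$ and $a$ fixed | $(2/I)\log n$ |

The $L_1$ norm of an unnormalized pattern with independent components has relative standard deviation $s/(\mu\sqrt n)$. This corresponds to $\tau=1$, so the classical capacity $n$ is one point on the curve.

Legenstein and Maass used $m=n$ and uniform amplitudes. In that case theorem 3 places a sharp transition of $F_{dich}$ at
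$$\gamma=2\sqrt{(4-3a)/(an)},$$
which quantifies the benefit of sparseness that they observed. For their dense code with small fixed $\gamma$, the capacity is about $16\gamma^{-2}\log n$.

The proof occupies appendixes C to F. When $nI$ is large, a neuron compensates for the gains of $m$ patterns with probability roughly $e^{-mI}$. Shattering requires about $m$ such neurons, which gives $mI\approx\log(nI)$. For a single random dichotomy only half of the patterns need compensation, so twice as many can be stored. When $nI$ exceeds every power of $\log n$, an explicit one-shot Hebbian rule attains the capacity.

## 5 Sparse Codes That Tolerate a Fixed Jitter

Corollary 1 leaves only extremely sparse codes as candidates for linear capacity. Some of them succeed.

**Theorem 4.** *(i) Let each $\mathbf u(i)$ have 16 randomly placed entries equal to $1/16$. There is a $c>0$ such that $F_{dich}(\lfloor cn\rfloor)\to1$ for every $\gamma\in(0,1]$.*

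*(ii) For every $\epsilon>0$ there are constants $k_1$ and $\gamma_1>0$, and $L_1$-normalized codes with at most $k_1$ active neurons per pattern, such that $F_{dich}(\lfloor(2-\epsilon)n\rfloor)\to1$ for every $\gamma\in(0,\gamma_1]$.*

The proof is in appendix G. The amplitudes matter in this range, as the following result shows.

**Proposition 1.** *Fix $k\ge2$ and $\gamma$. Let each pattern have exactly $k$ randomly placed entries, drawn uniformly from $[0,1]$ and then normalized. Then $F_{shat}(m)\to0$ whenever $m/n^{k/(k+1)}\to\infty$.*

**Proof.** We may assume $m\le n$. A pattern $\mathbf x(i)$ has an entry larger than $1$ with constant probability. If this entry is in position $j$, every positive solution in theorem 1(i) has $w_j<1$. With probability tending to one, the first $m/2$ patterns cap at least $cm$ weights in this way. Each later pattern has, with probability at least $c'(m/n)^k$, a gain below $1$ and only capped inputs. It then cannot reach the value $1$. Such a pattern occurs with probability tending to one, since $m^{k+1}/n^k\to\infty$. ∎

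This supplies a mechanism for the poor shatterability of very sparse patterns, which Legenstein and Maass observed and left unexplained. Their sampler also rejected linearly dependent patterns, which we do not model.

## 6 Discussion

The cost of nonnegative weights ranges from nothing to an exponential loss. It is controlled by $nI$, which is of the order of the squared jitter times the number of active inputs. An unconstrained perceptron is unaffected by the same jitter, since Cover's theorem needs only general position. The advantage of sparse coding established here is therefore a consequence of the sign constraint.

The results also specify how precise global inhibition must be. Suppose that a readout with zero threshold receives excitatory input $\mathbf u$ and one inhibitory input $\|\mathbf u\|_1/g$, an imperfect measurement of the total activity. This is exactly our model, with the inhibitory weight in the role of $\theta$. For the codes of theorem 3, the capacity is linear if and only if the relative error is $O(k^{-1/2})$.

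We have assumed unbiased labels and zero margin, and we have not treated a large population of plastic inhibitory synapses (for which see Rubin, Abbott, & Sompolinsky, 2017). When $k$ is at most polylogarithmic, theorem 2 still applies, but the exact capacity remains open.

## Appendix A: Proof of Theorem 1

Throughout the appendixes, $\|\cdot\|$ is the Euclidean norm, $U=(u_{ij})$, and
$$b_i=1/g_i,\qquad z_i=(1-g_i)/\sigma,\qquad\text{so that}\quad b_i-1=\sigma z_ib_i .$$

The equations for $T$ read $\mathbf u(i)\cdot\mathbf w=b_i$, $i\in T$. If these $\mathbf u(i)$ are dependent, solvability confines $(b_i)_{i\in T}$ to a proper subspace, which has probability zero. Hence almost surely every nonempty intersection of $l$ of the hyperplanes $H_i=\{\mathbf w:\mathbf x(i)\cdot\mathbf w=1\}$ has codimension $l$.

A nonconstant dichotomy requires $\theta>0$. By lowering $\theta$ slightly, raising all weights slightly, and rescaling, we can implement it with $\theta=1$, positive weights, and no ties. The constant dichotomies arise from very small and very large weights. So the implementable dichotomies correspond to the regions into which the $H_i$ cut the open positive orthant $O$.

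For any open convex set $O$, the number of regions of such an arrangement equals the number of sets $T$ with $O\cap\bigcap_{i\in T}H_i\neq\emptyset$. This follows by induction on $m$. Adding $H_m$ creates one new region for each region of the induced arrangement in $O\cap H_m$. By the induction hypothesis, these are counted by the sets $T$ that contain $m$.

Applied to the patterns in $T$ alone, the count equals $2^{|T|}$ exactly when the equations for $T$ have a positive solution. This proves (i), and hence (ii). Taking expectations gives equation 2.1. ∎

## Appendix B: Proof of Theorem 2

The $z_i$ are uniform with variance $1$, so $\mathbb Ee^{\lambda z_i}\le e^{\lambda^2/2}$.

**Lemma 1.** *Let $\mathbf z$ have independent entries satisfying this inequality for all real $\lambda$. For an orthogonal projection $P$ of rank at most $l$ and $0<\lambda<1$, we have $\mathbb Ee^{\lambda\|P\mathbf z\|^2/2}\le(1-\lambda)^{-l/2}$.*

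**Proof.** With an independent standard Gaussian vector $\boldsymbol\zeta$, the left side equals $\mathbb Ee^{\sqrt\lambda\,\mathbf z\cdot P\boldsymbol\zeta}$, which is at most $\mathbb Ee^{\lambda\|P\boldsymbol\zeta\|^2/2}$. ∎

Scale column $j$ of $U$ to have sum $1$, and subtract $1/m$ from each entry. The resulting vector $\boldsymbol\psi_j$ has $\|\boldsymbol\psi_j\|^2=1/d_j$. By theorem 1, shatterability implies that
$$\mathbf p=\mathbf b\Big/\sum_ib_i-\mathbf 1/m$$
lies in the convex hull of the $\boldsymbol\psi_j$. With bars denoting averages over $i$,
$$\|\mathbf p\|\le\frac{6\sigma}{\sqrt m},\qquad \mathbf z\cdot\mathbf p=\sigma\,\frac{\overline{z^2b}-\bar z\;\overline{zb}}{\bar b}.$$
The even part of $b_i=1/(1-\sigma z_i)$ increases with $z_i^2$, so $\mathbb Ez_i^2b_i\ge\mathbb Eb_i$. Put $\eta=\delta/6$. By Hoeffding's inequality, $\mathbf z\cdot\mathbf p\ge(1-\eta)\sigma$ except with probability $Ce^{-c\eta^2m}$.

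Let $\kappa=(1-2\eta)\sigma$. For a set $J$ of neurons with finite $d_j$, let $P_J$ project onto the span of the $\boldsymbol\psi_j$, $j\in J$. Choose $J$ to maximize
$$\|P_J\mathbf z\|^2-\kappa^2\sum_{j\in J}d_j .$$
The maximum is nonnegative, since $J$ may be empty. Adding a neuron $j$ increases the first term by at least $d_j\big((\mathbf z-P_J\mathbf z)\cdot\boldsymbol\psi_j\big)^2$. Maximality therefore gives $(\mathbf z-P_J\mathbf z)\cdot\boldsymbol\psi_j\le\kappa$ for all $j$.

If $\mathbf p$ lies in the convex hull and $\mathbf z\cdot\mathbf p\ge(1-\eta)\sigma$, it follows that
$$(1-\eta)\sigma\le\kappa+6\sigma\|P_J\mathbf z\|/\sqrt m .$$
Thus $\|P_J\mathbf z\|^2\ge\eta^2m/36$, and so
$$R:=\max_{J'}\Big(\|P_{J'}\mathbf z\|^2-(1-\eta)\kappa^2\sum_{j\in J'}d_j\Big)\ge\eta\|P_J\mathbf z\|^2\ge\frac{\eta^3m}{36}.$$
On the other hand, $R\ge0$ always, and summing lemma 1 over all $J'$ gives
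$$\mathbb Ee^{(1-\eta)R/2}\le\prod_j\Big(1+\eta^{-1/2}e^{-(1-\eta)^2\kappa^2d_j/2}\Big).$$
By Jensen's inequality, $\mathbb ER\le C_\delta\sum_je^{-(1-\delta)\sigma^2d_j/2}$. Markov's inequality now proves equation 3.1.

By theorem 1, the expected fraction of dichotomies is the probability that a uniformly random subset $T$ is shatterable. We have $|T|\ge m/3$ except with probability $e^{-m/18}$. For each $j$, the entries of $\boldsymbol\psi_j$ in $T$ sum to at least $-1/12$ except with probability $e^{-d_j/72}$.

When both events hold, the scaled column has sum at least $1/4$ on $T$, and its centered sum of squares on $T$ is at most $1/d_j$. The value of $d_j$ computed on $T$ is then at least $d_j/16$. Apply equation 3.1 to $T$ with $\delta=1/2$, bound the term of each exceptional $j$ by $1$, and average over $T$. This gives equation 3.2. ∎

## Appendix C: Preliminaries for Theorem 3

We write "whp" for "with probability tending to one." We fix $\epsilon\in(0,1)$ and then a sufficiently small $\eta>0$. Constants do not depend on $n$, and only primed constants may depend on $\eta$. Redrawing zero vectors changes probabilities by $o(1)$ and is ignored.

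**The rate.** We have $\mu\asymp s^2\asymp a$. On bounded intervals, $\Lambda'\asymp\Lambda''\asymp a$, and $|\Lambda'''|\le\Lambda''$ because $u\in[0,1]$. We can therefore choose $\gamma_0\le1/2$ and $K$ such that, for all admissible $a$, the interval $\Lambda'([-K,K])$ contains every number within a factor $1+3\gamma_0/2$ of $\mu$.

For uniform or constant $\xi$, the value $\gamma_0=1/2$ works. In those cases $\Lambda'(\lambda)/\mu$ is closest to $1$ at the largest admissible $a$, and there it ranges over $(0,2)$.

For $x$ within a factor $1+3\gamma/2$ of $\mu$, let $\lambda(x)$ solve $\Lambda'(\lambda)=x$. Then $\lambda(x)=O(\sigma)$ and $\Lambda^*(x)=e^{O(\sigma)}(x-\mu)^2/(2s^2)$.

The minimizer $\theta_0$ in the definition of $I$ lies in $\mu[1-\gamma/2,1+\gamma/2]$, since otherwise all values $\theta_0b_i$ would lie on one side of $\mu$. So $\theta_0b_i$ is within a factor $1+4\gamma/3$ of $\mu$. The quadratic approximation, stationarity at $\theta_0$, and the identity $\Lambda(\lambda(x))=x\lambda(x)-\Lambda^*(x)$ give, in turn,
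$$I=e^{O(\sigma)}\frac{\sigma^2\mu^2}{2s^2},\qquad\mathbb E\,[b_i\lambda(\theta_0b_i)]=0,\qquad\mathbb E\,\Lambda(\lambda(\theta_0b_i))=-I.\tag{C.1}$$

**Normalization.** Let $A_l$ be independent copies of $(u-\mu)/s$, and let $\mathbf c$ be a fixed vector with at most $2n$ entries. By Bernstein's inequality, except with probability $n^{-5}$,
$$\frac1{\sqrt n}\Big|\sum_lA_lc_l\Big|\le C\Big(\|\mathbf c\|\sqrt{\frac{\log n}{n}}+\|\mathbf c\|_\infty\frac{\log n}{\sqrt k}\Big).\tag{C.2}$$
In appendixes D to F, $U$ denotes the matrix before normalization. Put $S_i=\sum_ju_{ij}$ and $\omega_i=n\mu/S_i$. Up to a common factor, the independent code presents the patterns $g_i\omega_i\mathbf u(i)$. By equation C.2, whp $\omega_i=1+O(\sqrt{\log n/k})$ for all $i\le2n$.

**Division into cases.** By theorem 1, it suffices to bound the shattering threshold from above and the capacity from below. By passing to subsequences, we may assume that $\gamma$, $nI$, and $\log(nI)/\log\log n$ have limits, possibly infinite.

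- Appendix D proves the upper bound when $nI\to\infty$, including part (ii).
- Appendix E proves the lower bound when $nI$ exceeds every power of $\log n$.
- Appendix F proves the remaining cases of both bounds.

## Appendix D: The Upper Bound for Large $nI$

Let $m=\lceil(1+\epsilon)\log(nI)/I\rceil$, which tends to infinity. We show that $F_{shat}(m)\to0$. We use only three facts:

- Each column of $U$ consists of independent copies of $u$.
- The pair $(U,\boldsymbol\omega)$ is independent of the gains.
- $\max_i|\omega_i-1|\to0$ in probability.

Taking $\omega_i=1$ thus covers part (ii).

**Case $\gamma\to0$.** By Bernstein's inequality, a given column satisfies
$$\sum_iu_{ij}\ge(1-\eta)m\mu,\qquad\sum_i(u_{ij}-\mu)^2\le(1+\eta)ms^2,$$
except with probability $2e^{-c'ma}$. Suppose also that $\max_i|\omega_i-1|\le\eta$. Since $\mu=O(s)$, the column $(\omega_iu_{ij})_i$ then has $d_j\ge(1-C\eta)m\mu^2/s^2$.

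Here $I=o(a)$. By equation C.1, the expectation of the sum in equation 3.1, taken with $\delta=\eta$ and on the event $\max_i|\omega_i-1|\le\eta$, is therefore at most
$$3n\,e^{-(1-C\eta)mI}\le3/I=o(m).$$
Theorem 2, applied conditionally on $(U,\boldsymbol\omega)$, gives the claim.

**Case $\lim\gamma>0$.** Now $I\asymp a$. Put $y_i=\lambda(\theta_0b_i)+\eta$. These variables are bounded and independent. By equation C.1,
$$\mathbb Ey_ib_i\ge\eta,\qquad\mathbb E\Lambda(y_i)\le-(1-C\eta)I .$$
Since $\Lambda(y)\ge\mu y$, also $\mathbb Ey_i<0$. The variables $\Lambda(y_i)/I$ are bounded, so whp
$$\mathbf y\cdot\mathbf b\ge\eta m/2,\qquad\sum_i\Lambda(y_i)\le-(1+\epsilon/2)\log(nI).$$

Let $J=\{j:\sum_iy_iu_{ij}>0\}$. Given the gains, each $j$ belongs to $J$ with probability at most $\exp\sum_i\Lambda(y_i)$. By Markov's inequality, whp $|J|\le l:=m(nI)^{-\epsilon/2}$.

If the patterns are shatterable, then $U\mathbf w=(b_i/\omega_i)_i$ for some positive $\mathbf w$. Let $\mathbf f$ be the contribution of the columns in $J$ to $U\mathbf w$. Then $0\le f_i\le3$ and
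$$(\mathbf y-\mathbb E\mathbf y)\cdot\mathbf f\ \ge\ \mathbf y\cdot\mathbf f\ \ge\ \mathbf y\cdot U\mathbf w\ \ge\ \eta m/3 .$$
Hence the projection of $\mathbf y-\mathbb E\mathbf y$ onto the span of some set of at most $l$ columns has squared norm at least $\eta^2m/81$.

Condition on $U$. For a fixed set of columns, lemma 1 (applied to a constant multiple of $\mathbf y-\mathbb E\mathbf y$) bounds the probability of this event by $2^{l/2}e^{-c'm}$. There are at most $(en/l)^l$ such sets, and this is $e^{o(m)}$ because $n/m\le nI$. The union bound finishes the proof. ∎

## Appendix E: A Hebbian Rule That Attains the Capacity

Suppose that $nI$ exceeds every power of $\log n$. Put $L=\log(nI)$ and $m=\lfloor2(1-\epsilon)L/I\rfloor$, and let $\ell_i\in\{-1,1\}$ be uniformly random labels. Define
$$\mu_i=\begin{cases}\max\{\mu,\ (1+\eta\sigma)\theta_0b_i\}&\text{if }\ell_i=1,\\ \min\{\mu,\ (1-\eta\sigma)\theta_0b_i\}&\text{if }\ell_i=-1,\end{cases}\qquad\lambda_i=\lambda(\mu_i).$$
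For $\eta=0$, the average of $\Lambda^*(\mu_i)$ over the two labels is $\Lambda^*(\theta_0b_i)/2$. The terms in $\eta$ change it by $O(\eta\sigma^2a)=O(\eta I)$. Also $\Lambda^*(\mu_i)=O(I)$. So whp
$$D:=\sum_i\Lambda^*(\mu_i)\le(1-\epsilon/2)L .$$

Fix gains and labels with this property, and set
$$Y_j=\sum_i\big(\lambda_iu_{ij}-\Lambda(\lambda_i)\big),\qquad w_j=e^{Y_j}\chi(Y_j).$$
Here $\chi$ equals $1$ up to $(1-\epsilon/3)L$, equals $0$ from $(1-\epsilon/4)L$ on, and is linear in between.

Consider the law of column $j$ tilted by the density $e^{Y_j}$. Under this law the $u_{ij}$ are independent, with means $\mu_i$ and variances $O(a)$. Thus $Y_j$ has mean $D$ and variance $O(m\sigma^2a)=O(L)$. The tilted mean $\bar\chi$ of $\chi(Y_j)$ therefore tends to $1$.

As a function of $u_{ij}$, the variable $\chi(Y_j)$ has Lipschitz constant $O(\sigma/L)$. Its tilted covariance with $u_{ij}$ is consequently $O(\sigma a/L)$. Under the original law, this says that
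$$\mathbb E\,w_ju_{ij}=\bar\chi\,\mu_i\,(1+o(\sigma)),$$
uniformly in $i$.

For fixed $i$, the terms $w_ju_{ij}$ are independent and lie in $[0,(nI)^{1-\epsilon/4}]$. By Chernoff's bound, their sum has relative deviation above $\eta\sigma/3$ with probability at most
$$2\exp\big(-c'\sigma^2na/(nI)^{1-\epsilon/4}\big)\le2\exp\big(-c''(nI)^{\epsilon/4}\big)=o(1/n).$$
Finally, $\omega_i=1+o(\sigma)$ whp, since $\sigma^2k\asymp nI$. So whp, for all $i$, the input $g_i\omega_i\mathbf u(i)\cdot\mathbf w$ exceeds $n\bar\chi\theta_0$ if $\ell_i=1$ and falls below it if $\ell_i=-1$. ∎

## Appendix F: The Remaining Cases of Theorem 3

Call a sequence *moderate* if it is bounded by some power of $\log n$, and *negligible* if it is eventually smaller than every negative power of $\log n$. By assumption, $1/k$ is negligible.

### F.1 A Comparison Lemma

We use Gordon's inequality in the form given by Thrampoulidis, Oymak, and Hassibi (2015, theorem 3). Let $G$, $\boldsymbol\zeta$, $\boldsymbol\zeta'$ have independent standard normal entries, let $\mathbf y$ and $\mathbf v$ range over compact sets, and let $\psi$ be continuous. Then
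$$\Pr\Big(\min_{\mathbf y}\max_{\mathbf v}\,[\mathbf y\cdot G\mathbf v+\psi(\mathbf y)]<0\Big)\le2\Pr\Big(\min_{\mathbf y}\max_{\mathbf v}\,\big[\|\mathbf y\|\,\boldsymbol\zeta\cdot\mathbf v+\|\mathbf v\|\,\boldsymbol\zeta'\cdot\mathbf y+\psi(\mathbf y)\big]\le0\Big).$$

**Lemma 2.** *Let $p,q,q'\le2n$, and let $n/q'$ and $M\ge1$ be moderate. Let $W\subseteq[-M,M]^q$ and $H\subseteq[-M,M]^p$ be compact and convex. Suppose that, except with negligible probability, there are $\mathbf v\in W$ and $\mathbf h\in H$ with*
$$\boldsymbol\zeta\cdot\mathbf v>\big\|\,\|\mathbf v\|\boldsymbol\zeta'-\sqrt n\,\mathbf h\,\big\|.\tag{F.1}$$
*Let $A$ be a $p\times(q+q')$ matrix of independent copies of $(u-\mu)/s$. Then whp there are $\mathbf v\in W$, $\mathbf h\in H$, and $\mathbf v'\in\mathbb R^{q'}$ with*
$$\|\mathbf v'\|_\infty\le1/\log n,\qquad\|A(\mathbf v,\mathbf v')/\sqrt n-\mathbf h\|_\infty\le1/\log n .$$

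**Proof.** Write $A=(B,B')$, where $B$ has $q$ columns. Put $\Phi(x)=\sqrt{1+x^2}-1$ and
$$F(B)=\min_{W\times H}\sum_i\Phi(r_i),\qquad\mathbf r=B\mathbf v/\sqrt n-\mathbf h .$$

*Step 1: Gaussian matrices.* If $F(G)>0$, a unit vector $\mathbf y$ strictly separates $GW$ from $\sqrt nH$. Apply Gordon's inequality over unit vectors, with $\psi(\mathbf y)=\max_{\mathbf h\in H}(-\sqrt n\,\mathbf y\cdot\mathbf h)$. By equation F.1, the probability that $F(G)>0$ is negligible. Since $\mathbb EF(G)^2=O(n^2M^2)$, the quantity $\mathbb EF(G)/n$ is negligible too.

*Step 2: Replacing the entries.* Take an $n^{-2}$-net of $W\times H$ in the maximum norm, with $e^{O(n\log n)}$ points. Replace the minimum by $-\beta^{-1}\log\sum\exp(-\beta\sum_i\Phi(r_i))$, where the outer sum runs over the net and $\beta=k^{1/6}$. For both $B$ and $G$, this changes the expectation by $O(n\log n/\beta)$.

The first three derivatives of $\Phi$ are bounded. Hence the third derivative of the smoothed minimum in any one matrix entry is $O(\beta^2M^3n^{-3/2})$. The entries of $B$ and $G$ have the same first two moments, and their third absolute moments are $O(\sqrt{n/k})$. Exchanging them one at a time therefore changes the expectation by $O(n\beta^2M^3/\sqrt k)$ in total. So $\mathbb EF(B)/n$ is negligible, and whp $F(B)/n$ is negligible.

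*Step 3: The largest residual.* Let $\mathbf r$ be the residual of a minimizer. Let $\mathbf r^{(i)}$ be the residual of a minimizer of the sum without its $i$th term, chosen as a function of the other rows. Comparing the two minimizers gives $|r_i|\le|r_i^{(i)}|$. By equation C.2, $\|\mathbf r\|_\infty$ is thus moderate whp. Since $x^2\le(2+|x|)\Phi(x)$, the quantity $\|\mathbf r\|^2/n$ is negligible whp.

*Step 4: Correction.* We cancel $\mathbf r$ with the unused columns, a device familiar from Kim and Roche (1998). Condition on $B$, and put
$$c_j=\frac1{\sqrt n}\sum_lB'_{lj}r_l,\qquad c_{ij}=\frac1{\sqrt n}\sum_{l\ne i}B'_{lj}r_l,\qquad v'_j=-\frac n{q'}c_j .$$
By equation C.2, whp all of these are uniformly negligible. The new residual in row $i$ is
$$r_i\Big(1-\frac1{q'}\sum_j(B'_{ij})^2\Big)-\frac n{q'}\cdot\frac1{\sqrt n}\sum_jB'_{ij}c_{ij}.$$
By Bernstein's inequality, the bracket is whp $O(\sqrt{\log n/(aq')})$ for all $i$, which is negligible. The $c_{ij}$ are independent of row $i$ of $B'$, so equation C.2 makes the last term negligible as well. ∎

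### F.2 The Lower Bound

Suppose that $nI$ is moderate, so that $\sigma$ is negligible. Put $\tau=\sigma\mu\sqrt n/s$. By equation C.1, $\tau^2\sim2nI$, and hence $\alpha(\tau)\sim\alpha(\sqrt{2nI})$.

Fix $\tau_0>0$ with $\alpha(\tau_0)\ge2(1-\epsilon)$, and let $\tau_*=\max\{\tau,\tau_0\}$. Let $t$ solve equation 4.1 for $\tau_*$, and abbreviate $Q=Q(t)$ and $\Psi=\Psi(t)$. Integration by parts and the identity $\Psi(-t)=t+\Psi$ give
$$\mathbb EZ(Z-t)_+=Q,\qquad\operatorname{Var}(Z-t)_+=Q-\tau_*^2\Psi^2.\tag{F.2}$$
Put $V=Q/\Psi^2\ge\tau_*^2$. Since $t$ is bounded below, $1/\Psi=\tau_*^2/\Psi(-t)$ is moderate, and so is $1/Q$.

As $\epsilon$ is arbitrary, it suffices to store $m=\lfloor2(1-\epsilon)nQ\rfloor$ patterns with random labels $\ell_i$. Take $p=m$, $q=\lfloor(1-\eta)n\rfloor$, $q'=n-q$, a sufficiently large power $M$ of $\log n$, and
$$W=\Big\{\mathbf v\in[-1,M]^q:\sum_jv_j=0\Big\},\qquad H=\{\mathbf h\in[-M,M]^m:\ell_i(h_i-\tau z_i)\ge\eta\tau_*\ \text{for all }i\}.$$

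To verify equation F.1, let $v_j=(\zeta_j-t)_+/\hat\Psi-1$, where $\hat\Psi$ is the average of the $(\zeta_j-t)_+$. Let $\rho=\|\mathbf v\|/\sqrt n$. By equation F.2,
$$\boldsymbol\zeta\cdot\mathbf v=(1+o(1))\,qQ/\Psi,\qquad\rho^2\le V-\tau_*^2+o(1).$$
Choose $h_i$ as close to $\rho\zeta'_i$ as its constraint allows. Its distance from $\rho\zeta_i'$ is $\big(\eta\tau_*-\ell_i(\rho\zeta'_i-\tau z_i)\big)_+$. Because $\ell_i$ is an independent symmetric sign, the root mean square of this distance is at most $\eta\tau_*+\sqrt{(\rho^2+\tau^2)/2}$. The right side of equation F.1 is therefore at most
$$(1+2\eta)\sqrt{nmV/2}\le(1+2\eta)\sqrt{1-\epsilon}\;nQ/\Psi,$$
which is less than the left side for small $\eta$.

All variables averaged here have moderate variances, so by Chebyshev's inequality these estimates fail with probability $O(n^{-1/3})$. Gaussian tail bounds give the same for the bounds by $M$. Hence whp the gains and labels are such that the conditional failure probability is negligible, and lemma 2 applies to $A=((u_{ij}-\mu)/s)$.

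Let $\tilde{\mathbf v}=(\mathbf v,\mathbf v')$ and $\mathbf h$ be given by the lemma. The average $\bar v$ of the entries of $\tilde{\mathbf v}$ satisfies $|\bar v|\le1/\log n$. Put $\mathbf w=\mathbf 1+\tilde{\mathbf v}\ge0$ and $\theta=1+\bar v$. By equation C.2, $(A\mathbf 1)_i/\sqrt n=O(\sqrt{\log n})$. So, uniformly in $i$,
$$\frac\tau\sigma\Big(\frac{\mathbf u(i)\cdot\mathbf w}{S_i}-\theta b_i\Big)=\omega_i\frac{(A(\tilde{\mathbf v}-\bar v\mathbf 1))_i}{\sqrt n}-\theta\tau z_ib_i=h_i-\tau z_i+o(\tau_*).$$
This has sign $\ell_i$, so the dichotomy is implemented. ∎

### F.3 The Upper Bound

Only bounded $\tau$ remains. If $\tau\to0$, the bound holds because at most $n$ patterns can be shattered. Suppose then that $\tau$ has a positive finite limit. Define $t$, $Q$, $\Psi$ from $\tau$, and put
$$\Delta=t+\Psi=\tau^2\Psi,\qquad\nu^2=Q-\tau^2\Psi^2>0,\qquad m=\lceil(1+\epsilon)nQ\rceil .$$
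We apply lemma 2 to $A^T$, with $p=n$, $q=\lfloor(1+\epsilon/2)nQ\rfloor$, $q'=m-q$, $M=\log n$, and
$$W=\Big\{\mathbf v\in[-M,M]^q:\sum_iv_i=0,\ \ \tau\sum_iv_iz_i\ge n(\Delta+3\eta)\Big\},$$
$$H=\Big\{\mathbf h\in[-M,\Delta]^n:\sum_jh_j\ge-\eta n\Big\}.$$

To verify equation F.1, take
$$v_i=\frac{\nu\zeta_i+\tau\Psi z_i}{Q\sqrt{1+\epsilon/2}},\qquad h_j=\min\{\zeta'_j,t\}+\Psi,$$
and subtract from the $v_i$ their average. Up to errors $o(1)$,
$$\frac{\|\mathbf v\|^2}n=1,\qquad\frac{\boldsymbol\zeta\cdot\mathbf v}n=\nu\sqrt{1+\epsilon/2},\qquad\frac\tau n\sum_iv_iz_i=\Delta\sqrt{1+\epsilon/2},$$
$$\frac1n\sum_jh_j=0,\qquad\frac{\|\boldsymbol\zeta'-\mathbf h\|^2}n=\nu^2 .$$
So $\mathbf v\in W$, $\mathbf h\in H$, and equation F.1 holds, with failure probabilities as before.

Now take $\mathbf v,\mathbf v',\mathbf h$ from the lemma. Put $\mathbf y=(\mathbf v,\mathbf v')-y_0\mathbf 1$, with $y_0$ chosen so that $\mu\sum_iy_i=-(\Delta+\eta)s\sqrt n$. Then $y_0=O(1/\log n+1/\sqrt k)$. By equation C.2, uniformly in $j$,
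$$\frac{(U^T\mathbf y)_j}{s\sqrt n}=h_j-\Delta-\eta+o(1)<0 .$$

If the patterns were shatterable, we would have $U\mathbf w=(S_ib_i)_i$ for a positive $\mathbf w$, and hence $\sum_iy_iS_ib_i<0$. However,
$$\frac{\sum_iy_iS_ib_i}{s\sqrt n}=\sum_j\frac{(U^T\mathbf y)_j}{s\sqrt n}+\tau\sum_i\frac{y_iz_ib_i}{\omega_i}\ \ge\ -n(\Delta+2\eta)+n(\Delta+3\eta)-o(n)>0 .$$
Thus $F_{shat}(m)\to0$, which completes the proof of theorem 3. ∎

## Appendix G: Proof of Theorem 4

The next lemma is the $L_1$ isometry property of expanders (Berinde, Gilbert, Indyk, Karloff, & Strauss, 2008).

**Lemma 3.** *There is a $c_0>0$ with the following property. Let $B$ have $p\le c_0q$ independent rows of length $q$, each with 16 randomly placed entries equal to $1/16$. Then, with probability tending to one as $q\to\infty$, $B[-1,1]^q\supseteq\frac34[-1,1]^p$.*

**Proof.** A given set of $l$ rows covers fewer than $14l$ columns with probability at most $2^{16l}(32l/q)^{2l}$. The union bound over all sets is $\sum_{1\le l\le c_0q}(Cc_0l/q)^l=o(1)$ for small $c_0$. So assume that every $l$ rows cover at least $14l$ columns.

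Write $i\sim j$ if $B_{ij}\ne0$. For every $\mathbf y$,
$$\Big|\sum_{i\sim j}y_i\Big|\ge2\max_{i\sim j}|y_i|-\sum_{i\sim j}|y_i| .$$
Applying the expansion property to the level sets of $|y_i|$ gives $\sum_j\max_{i\sim j}|y_i|\ge14\|\mathbf y\|_1$. Hence $\|B^T\mathbf y\|_1\ge\frac34\|\mathbf y\|_1$. This is the claimed inclusion, expressed through support functions. ∎

**Part (i).** We have $b_i\in[2/3,2]$, so $\|\frac34\mathbf b-\mathbf 1\|_\infty\le1/2$. For $m\le c_0n$, lemma 3 gives $\mathbf v$ with $\|\mathbf v\|_\infty\le2/3$ and $U\mathbf v=\frac34\mathbf b-\mathbf 1$. Since $U\mathbf 1=\mathbf 1$, the positive vector $\frac43(\mathbf 1+\mathbf v)$ solves $U\mathbf w=\mathbf b$. Now apply theorem 1.

**Part (ii).** Form $N=\lfloor(1-\epsilon)n/D\rfloor$ blocks of $D$ neurons, and call the remaining $q\ge\epsilon n$ neurons the reserve. A pattern chooses a block at random and distributes mass $1/2$ over it according to a uniform point of the simplex. Independently, it spreads mass $1/2$ evenly over 16 random reserve neurons. Draw $m=\lfloor(1-\epsilon)ND\rfloor$ patterns.

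Call a block *good* if the matrix whose rows are the simplex points of its $l$ patterns maps $[-1,1]^D$ onto a superset of $\eta[-1,1]^l$. The number of other patterns in the block of a given pattern is asymptotically Poisson with mean $(1-\epsilon)D$. If $l\le D$, the matrix has full row rank almost surely. We can therefore choose $D$ large, and then $\eta\le1$ small, so that a given pattern lies in a bad block with probability at most $c_0\epsilon/2$.

Resampling one pattern changes the number of patterns in good blocks by at most $2D$. By the bounded differences inequality, whp at most $c_0q$ patterns lie in bad blocks. Their reserve parts are independent of the block parts, so lemma 3 applies to them.

We solve $U(\mathbf 1+\mathbf v)=\mathbf b$, using $\|\mathbf b-\mathbf 1\|_\infty\le\gamma$. Put $\mathbf v=0$ on the bad blocks. By lemma 3, entries of size at most $8\gamma/3$ on the reserve satisfy the equations of all patterns in bad blocks. Each other equation then has an error of at most $3\gamma$. These errors are removed within each good block by entries of size at most $6\gamma/\eta$.

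For $\gamma\le\eta/7$ the solution is positive, so $F_{shat}(m)\to1$. By equation 2.1, $F_{dich}(\lfloor(2-5\epsilon)n\rfloor)\to1$. Replacing $\epsilon$ by $\epsilon/5$ proves the claim, with $k_1=D+16$. ∎
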